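# Location Consistency of the Group LASSO for Discrete-Time Linear Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—The group LASSO estimates the unknown initial state and the sparse forced inputs of a linear system together, and a mutual incoherence condition guarantees that it finds the sources. We show that, for general discrete-time systems, this condition cannot be sharpened into a checkable test that is also necessary. We encode Diophantine equations in rational systems that have finite impulse response and a uniformly bounded left inverse. One such system behaves as follows at all large horizons $N$. If $N$ is prime, a given source set is located with probability at least $1-e^{-N}$ whenever each input exceeds the noise level by a fixed power of $N$. If $N$ is composite, there are arbitrarily strong inputs on the same set for which no deterministic tuning succeeds with probability above $1/2+e^{-N}$. The construction also shows that location consistency, required for all sufficiently strong inputs on a given set, is undecidable even when the numbers of states, sources and sensors are fixed. In the other direction, for stable and uniformly well-conditioned systems the exact incoherence constant converges at rate $O(\log N/\sqrt N)$, so any fixed margin can be certified. The examples are not sampled power networks.**

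***Index Terms*—Forced inputs, group LASSO, source location, mutual incoherence, undecidability.**

## I. Introduction

Anguluri, Sankar and Kosut [1], [2] locate forced oscillations with a group LASSO that leaves the initial state unpenalized. Their guarantee assumes an incoherence condition on the observability and forced response matrices. These matrices grow with the horizon, but they are generated by one finite model. One might therefore hope for an exact criterion in terms of that model, like the rank tests for left invertibility. We prove that no such criterion can be computable.

Related work:

- *Group LASSO.* For a fixed design, Bach [3] identified the quantity that governs support recovery: a strict inequality is sufficient for consistency and the weak inequality is necessary. We use his worst-case constant, together with the primal-dual witness method and the symmetry argument of Wainwright [4].
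- *Sparse inputs.* Reference [2] relates time-domain incoherence to a frequency-domain condition. For noiseless entrywise $\ell_1$ minimization with supports that may change in time, Poe, Mallada and Vidal [5, Prop. 4] show that recovery at every horizon is equivalent to one condition at $N=1$. See [6] for a survey.
- *Hardness.* The null space and restricted isometry constants of a fixed matrix are NP-hard to compute [7]. LASSO supports can be noncomputable when the data are given only approximately [8]. Our data are exact rationals and each single horizon is decidable. We know of no earlier undecidability result for this setting.
- *Methods.* Obtaining integers from trigonometric functions goes back to Richardson [9]. Hatami and Norine [10] obtain them from the vertices of a convex region of graph densities. Our positive result uses the finite-section viewpoint of [11] and the time-shift convexity of Megretski and Treil [12].

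We make three contributions.

1) We construct well-conditioned discrete-time systems in which a prescribed Diophantine equation controls the large horizons at which the group LASSO fails. In one example it is reliable exactly at the large prime horizons.
2) We deduce that location consistency is undecidable in fixed dimension. Every sufficient condition that a computer can verify misses infinitely many consistent systems.
3) For stable, uniformly well-conditioned systems, we show that the exact incoherence constant has a computable limit. A vanishing margin is therefore unavoidable in our construction.

Section II fixes the model. Sections III and IV state the negative and positive results, and Section V discusses their scope. All proofs are in the Appendix.

## II. Problem Setup and Preliminaries

### A. System and Measurement Models

Consider

$$\mathbf x[k+1]=\mathbf A\mathbf x[k]+\mathbf B\mathbf u[k],\qquad \mathbf y[k]=\mathbf C\mathbf x[k]+\mathbf v[k], \tag{1}$$

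with $n$ states, $m$ scalar sources, $r$ sensors and independent noise $\mathbf v[k]\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, $\sigma>0$. Let $\mathbf u_j=(u_j[0],\dots,u_j[N-1])^{\mathsf T}$. Stacking $\mathbf y[0],\dots,\mathbf y[N]$ gives

$$\mathbf y=\mathbf O\mathbf x_0^*+\sum_{j=1}^m\mathbf J_j\mathbf u_j^*+\mathbf v, \tag{2}$$

where $\mathbf O$ is the observability matrix and $\mathbf J_j$ is the Toeplitz response matrix of source $j$. We record $\mathbf y[0]$ as in [2]. Omitting it, as in [1], does not change the input estimates in our examples.

Write $S=\{j:\mathbf u_j^*\ne\mathbf 0\}$, $m_0=|S|$ and $\mathbf M_S=[\mathbf O\ \ \mathbf J_S]$.

***Assumption* II.1. *(Stability and conditioning)*** *The matrix $\mathbf A$ is Schur stable, and there are $c_0>0$ and $N_1$ such that $\|\mathbf M_S\mathbf z\|\ge c_0\|\mathbf z\|$ for all $\mathbf z$ and all $N\ge N_1$.*

### B. Group LASSO and the Exact Incoherence Constant

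With the tuning parameter rescaled, the estimator of [1] is

$$(\widehat{\mathbf x}_0,\widehat{\mathbf u})\in\arg\min\ \tfrac12\Big\|\mathbf y-\mathbf O\mathbf x_0-\sum_j\mathbf J_j\mathbf u_j\Big\|^2+\lambda\sum_j\|\mathbf u_j\|. \tag{3}$$

It *succeeds* if every minimizer has group support $S$. For a fixed system and set $S$, we use the following terms.

- A horizon $N$ is *good at level $b$* if some $\lambda>0$ gives success probability at least $1-e^{-N}$ for every $\mathbf x_0^*$ and every input supported on $S$ with $\min_{i\in S}\|\mathbf u_i^*\|\ge b$.
- A horizon $N$ is *bad* if, for every $b>0$, some input supported on $S$ with $\min_{i\in S}\|\mathbf u_i^*\|\ge b$ has success probability at most $\frac12+e^{-N}$ for every $\mathbf x_0^*$ and every deterministic $\lambda>0$.
- The estimator is *location consistent* if, for some $K$, all large $N$ are good at level $\sigma N^K$.

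For $i\in S$ and $j\notin S$, let $\mathbf T_{ij}$ be the $N\times N$ block of $\mathbf M_S^+\mathbf J_j$ that belongs to source $i$. Bach's constant [3] is

$$\rho_N=\max_{j\notin S}\ \max_{\|\mathbf z_i\|=1}\Big\|\sum_{i\in S}\mathbf T_{ij}^{\mathsf T}\mathbf z_i\Big\|=\max_{j\notin S}\ \max_{\|\mathbf w\|=1}\ \sum_{i\in S}\|\mathbf T_{ij}\mathbf w\|. \tag{4}$$

We have $\rho_N\le\sqrt{m_0}\,\max_{j\notin S}\|\mathbf M_S^+\mathbf J_j\|$. Hence the incoherence condition of [2], which bounds the last maximum by $\alpha/m_0$ with $\alpha<1$, keeps $\rho_N$ below one by a fixed margin. For a rational system and a given $N$, Tarski's algorithm [13] compares $\rho_N$ with any rational number.

## III. Location Selection Consistency: Dependence on the Horizon

Let $\mathbb N=\{0,1,2,\dots\}$.

***Theorem* III.1. *(Diophantine horizons)*** *Let $P(N,a_1,\dots,a_d)$ be an integer polynomial of degree at most $\Delta$, where $\Delta\ge1$. One can compute a rational system (1) and an integer $K$, with $n,m,r,K$ depending only on $(d,\Delta)$, such that $\mathbf A$ is nilpotent and $\mathbf C$ selects state coordinates. With $S=\{1,\dots,m-1\}$, the following hold for all sufficiently large $N$ and all $\sigma>0$.*

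1) *(Conditioning) The matrix $[\mathbf O\ \mathbf J_1\cdots\mathbf J_m]$ has a left inverse whose norm is bounded independently of $N$. In particular, Assumption II.1 holds.*
2) *(Recovery) If $P(N,\cdot)$ has no zero in $\mathbb N^d$, then $\rho_N\le1-N^{-K}$ and $N$ is good at level $\sigma N^{K+2}$.*
3) *(Failure) If $P(N,\cdot)$ has a zero in $\mathbb N^d$ with all $a_l\le\sqrt N$, then $\rho_N\ge1+N^{-K}$ and $N$ is bad.*

By part 1, these systems are left invertible, and thresholded least squares locates strong sources at every large horizon. The failures belong to the estimator (3).

***Corollary* III.2. *(Prime horizons)*** *There are a rational system satisfying Assumption II.1, a set $S$ and an integer $K$ such that every large prime $N$ is good at level $\sigma N^{K+2}$ and every large composite $N$ is bad.*

***Corollary* III.3. *(No exact test)*** *There are fixed $n,m,r$ and $S$ for which the following hold on the class of rational systems with nilpotent $\mathbf A$ that satisfy part 1 of Theorem III.1.*

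1) *No algorithm decides location consistency, even under the promise that the system is either location consistent or bad at all large horizons.*
2) *An algorithm that accepts only location consistent systems, and may run forever on other inputs, fails to accept infinitely many location consistent systems.*
3) *Among systems for which the sign of $\rho_N-1$ is eventually constant, no computable function of the system bounds the horizon at which it becomes constant.*

The mechanism is the following. The vector $\mathbf w$ in (4) is a waveform of the inactive source. A finite time window has a discrete set of natural frequencies, and the indices of the frequencies present in $\mathbf w$ serve as the integer unknowns. The first few samples of $\mathbf w$ carry out the arithmetic. Concavity of the square root makes every arithmetic error lower the sum in (4), while a correct solution earns a small reward.

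## IV. Location Selection Consistency: Certifying a Fixed Margin

***Theorem* IV.1. *(Computable limit)*** *Under Assumption II.1, $\rho_N$ converges to a limit $\rho_\infty$, and*

$$|\rho_N-\rho_\infty|\le c_1\frac{\log N}{\sqrt N}\qquad\text{for }N\ge\max(N_1,2).$$

*For a rational system, $c_1$ can be computed from $(\mathbf A,\mathbf B,\mathbf C)$, $S$, $N_1$ and a rational $c_0$. If $\rho_\infty<1$, the estimator is location consistent.*

Given these data, $\rho_\infty$ can be computed to any accuracy, and its side of one can be found whenever $\rho_\infty\ne1$. The incoherence assumption can therefore be relaxed to the verifiable condition $\rho_\infty<1$.

Any system with the sign pattern of the prime example has $\rho_\infty=1$. Hence the margins $N^{-K}$ in Theorem III.1 cannot be replaced by constants, or by $N^{-\gamma}$ with $\gamma<1/2$.

## V. Discussion

The results concern the discrete-time model (2), on which the theorems of [1] are stated. A nilpotent $\mathbf A$ is not a matrix exponential, so our examples are not sampled versions of finite-dimensional continuous-time systems. We make no claim about decidability for swing networks. The dimensions are fixed but very large, and the examples have more sensors than sources. We have not optimized the dimensions, the exponent $K$, or the rate in Theorem IV.1.

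## VI. Appendix

*Additional Notation:* Norms are Euclidean or spectral. We use two definitions throughout.

An *$\ell$-local family* is a sequence of $N\times N$ matrices, $N>2\ell$, with indices $0,\dots,N-1$ and the following structure. Put $p_t=\min(t,\ell)$ and $p'_t=\min(N-1-t,\ell)$. The $(t,t+c)$ entry equals $\Theta(c,p_t,p_t')$, where $\Theta$ does not depend on $N$ and $\Theta(c,p,p')=0$ unless $-p\le c\le p'$. Thus the matrices are banded Toeplitz apart from two fixed corners.

For $h=(h[1],\dots,h[\nu])$ with $\nu>2W$, the *features of width $W$* are the quadratic forms

$$\sum_{k=1}^{\nu-a}h[k]h[k+a],\qquad h[i]h[j],\qquad h[\nu+1-i]\,h[\nu+1-j],\qquad 1\le a,i,j\le W.$$

They lie in $[-1,1]$ when $\|h\|=1$. A *test system* is a list of rational polynomials $f_1,\dots,f_R$ in variables $\omega_v$, of which some stand for the features and the others are free. We require that the absolute values of the coefficients of each $f_k$ sum to at most one, and that $(1-\omega_v^2)/2$ is in the list for each free variable.

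The *format* of a test system consists of $W$, $R$, the number of variables and a degree bound $D\ge2$. Its value is

$$\operatorname{val}(\nu)=\sup\ \min_k f_k,$$

where the supremum is over unit vectors $h\in\mathbb R^\nu$ and real free variables. The value lies in $[-1,1]$. If it is positive, it is attained at a point with all $|\omega_v|\le1$.

*Proof of Theorem III.1.* We combine Lemmas VI.1–VI.4 below. The format in Lemma VI.1 depends only on $(d,\Delta)$, and hence so does the integer $q$ in Lemma VI.2. We may therefore compute $q$ first and then apply Lemma VI.1 to the polynomial $P(\nu+2q,a)$.

Lemma VI.2 gives local families $\mathbf T_1,\dots,\mathbf T_{m_1}$. Append the family $\mathbf T_{m_1+1}=\mathbf 0$ and apply Lemma VI.3 with $m_0=m_1+1$. This gives the system and part 1.

Put $N=\nu+2q$ and $K=2K_0+1$. For large $N$ we have $\sqrt N\le2\sqrt\nu$, so Lemmas VI.1 and VI.2 give both bounds on $\rho_N$. Source $m_0$ shares no sensor with any other source. Lemma VI.4 now gives the rest of parts 2 and 3. □

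*Proof of Corollary III.2.* Take

$$P=N-(a_1+2)(a_2a_3+a_4+2).$$

A zero in $\mathbb N^4$ makes $N$ composite. Conversely, let $N=fg$ with $2\le f\le\sqrt N$. Set $a_1=f-2$ and $a_3=\lfloor\sqrt N\rfloor$, and divide $g-2$ by $a_3$ with quotient $a_2$ and remainder $a_4$. Then $a_2\le N/(2a_3)\le\sqrt N$, and the other coordinates are also at most $\sqrt N$. □

*Proof of Corollary III.3.* By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $U(k,a_1,\dots,a_d)$ such that

$$\mathcal H=\{k\in\mathbb N: U(k,a)=0\text{ for some }a\in\mathbb N^d\}$$

is undecidable. Apply Theorem III.1 to $P=U(k,\cdot)$, which does not involve $N$. The dimensions do not depend on $k$. If $k\notin\mathcal H$, the system is location consistent. If $k\in\mathcal H$, a fixed zero eventually satisfies $a_l\le\sqrt N$, so all large horizons are bad. This proves part 1.

Suppose that an algorithm as in part 2 missed only finitely many systems. Add those systems as a table, and run the algorithm alongside a search for a zero of $U(k,\cdot)$. This would decide $\mathcal H$.

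A bound as in part 3 would also decide $\mathcal H$, by one comparison of $\rho_N$ with one. □

*Proof of Theorem IV.1.* Fix $0<\varepsilon<1/2$. Implied constants depend only on the data listed in the theorem.

*Step 1: approximation by local families.* Stability gives a bound $\|\mathbf M_S\|,\|\mathbf J_j\|\le c_2$ for all $N$. Hence

$$\mathbf M_S^+\mathbf J_j=c_2^{-2}\sum_{k\ge0}\big(\mathbf I-c_2^{-2}\mathbf M_S^{\mathsf T}\mathbf M_S\big)^k\mathbf M_S^{\mathsf T}\mathbf J_j,$$

and the series converges geometrically with ratio at most $1-c_0^2/c_2^2$. Keep $O(\log(1/\varepsilon))$ terms. Then truncate $\mathbf O$ and the impulse responses after $O(\log(1/\varepsilon))$ lags. With suitable constants, the total error is at most $\varepsilon$, uniformly in $N$.

Index block rows and columns by the times $0,\dots,N$. Attach the columns of $\mathbf O$ to time zero, and pad with zero columns to make the block sizes equal. The truncated matrices are then local families with matrix entries. Transposition at most doubles the locality parameter, and multiplication adds the parameters. Therefore each $\mathbf T_{ij}$ is within $\varepsilon$ of an $\ell$-local family $\mathbf T'_{ij}$, with $\ell=O(\log^2(1/\varepsilon))$.

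*Step 2: changing the horizon.* Put $L=\lceil\ell/\varepsilon^2\rceil$, and let $N,N'\ge\max\{N_1,(m_0+5)L\}$. Fix $j$ and a unit vector $\mathbf w\in\mathbb R^N$. By averaging, some $2\ell$ consecutive residues modulo $L$ carry at most $2\ell/L$ of the energy of $\mathbf w$. Set those samples to zero. This changes $\sum_i\|\mathbf T'_{ij}\mathbf w\|$ by $O(\varepsilon)$.

The remaining samples form runs of length at most $L-2\ell$, separated by $2\ell$ zeros. Different runs have images with disjoint supports. Hence the vector

$$\big(\|\mathbf w\|^2,\ (\|\mathbf T'_{ij}\mathbf w\|^2)_{i\in S}\big)\in\mathbb R^{m_0+1}$$

is the sum of the corresponding vectors of the runs.

Keep the runs that meet the first or last $2\ell$ positions, at the same distance from their end of the window. The vector of any other run is unchanged by translations that avoid those positions. By Carathéodory's theorem for cones, these other runs can be replaced by at most $m_0+1$ of them, suitably rescaled, without changing the sum. All the retained runs fit into horizon $N'$ with gaps of length $2\ell$.

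It follows that $\rho_{N'}\ge\rho_N-O(\varepsilon)$. By symmetry, $|\rho_N-\rho_{N'}|=O(\varepsilon)$ once both horizons exceed a constant times $\varepsilon^{-2}\log^2(1/\varepsilon)$. This gives convergence at the stated rate. All constants can be computed after finding a power of $\mathbf A$ with norm below one. The last claim follows from Lemma VI.4 with $K=1$. □

***Lemma* VI.1. *(Integers from a spectrum)*** *Given an integer polynomial $P(\nu,a_1,\dots,a_d)$ of degree at most $\Delta$, where $\Delta\ge1$, one can compute a test system and an integer $K_0$ such that the format and $K_0$ depend only on $(d,\Delta)$, and for all large $\nu$:*

1) *if $P(\nu,\cdot)$ has no zero in $\mathbb N^d$, then $\operatorname{val}(\nu)\le-\nu^{-K_0}$;*
2) *if it has a zero in $\mathbb N^d$ with all $a_l\le2\sqrt\nu$, then $\operatorname{val}(\nu)\ge\nu^{-K_0}$.*

*Proof.* Implied constants may depend on $P$. Define the symmetric matrix $X$ by

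$$h^{\mathsf T}Xh=\tfrac14\sum_{k=1}^{\nu-1}(h[k+1]-h[k])^2.$$

Its eigenvalues are $\mu_a=\sin^2(\pi a/2\nu)$ for $0\le a<\nu$. The corresponding unit eigenvectors are $\psi_0=\nu^{-1/2}\mathbf 1$ and $\psi_a[k]=\sqrt{2/\nu}\cos(\pi a(k-\frac12)/\nu)$. For $\theta,\theta'\in[0,\pi]$,

$$\big|\sin^2\tfrac\theta2-\sin^2\tfrac{\theta'}2\big|=\sin\tfrac{\theta+\theta'}2\,\sin\tfrac{|\theta-\theta'|}2\ge\frac{(\theta-\theta')^2}{\pi^2}. \tag{5}$$

In particular, distinct eigenvalues differ by at least $\nu^{-2}$.

Take $W=2d+4$. For $b\le W$, expand the entries of $X^b$ as sums over walks of length $b$. This shows that $X^b$ is banded Toeplitz apart from two fixed $b\times b$ corners. For unit $h$, the moment $h^{\mathsf T}X^bh$ is therefore a rational affine function of the features that does not depend on $\nu$.

*The tests.* Put

$$E_1=\Delta+2,\qquad E_2=4E_1+4d+5,\qquad E_3=E_2+4E_1.$$

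Let $\Lambda$ be the Taylor polynomial of order $E_3$ of $\sin^2(\theta/2)$ at zero. The free variables are $\vartheta,\tau_1,\dots,\tau_d$ and the coefficients of polynomials $F_0,\dots,F_d$ of degree at most $d+1$. Write

$$s=\tau_0=h[1]^2,\qquad \theta_l=(3+\vartheta)\tau_l,\qquad g_l=F_l(X)h,$$

and let $\widetilde P(s,\tau)$ be the polynomial $s^\Delta P(1/s,\tau_1/s,\dots,\tau_d/s)$. Besides the required tests $(1-\omega_v^2)/2$, we use

$$\begin{aligned}
&\text{(T1)}\quad s^{2E_1}-128\,h^{\mathsf T}Xh,\\
&\text{(T2)}\quad 5s-\tau_l^2\quad\text{and}\quad\tau_l+s/2 &&(1\le l\le d),\\
&\text{(T3)}\quad \|g_l\|^2-s^{E_2} &&(0\le l\le d),\\
&\text{(T4)}\quad s^{E_3}-\|(X-\Lambda(\theta_l)I)g_l\|^2 &&(0\le l\le d),\\
&\text{(T5)}\quad s^{2\Delta}/4-\widetilde P(s,\tau)^2.
\end{aligned}$$

These are polynomials in the features and the free variables. Normalizing their coefficients only multiplies them by positive constants. With $K_0=E_3+2$, it therefore suffices to prove the two claims below for the unnormalized tests.

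*Part 1: if all tests are at least $-\nu^{-E_3-1}$, then $P(\nu,\cdot)$ has a zero in $\mathbb N^d$.*

By Cauchy–Schwarz,

$$|h[k]-h[1]|^2\le4(k-1)\,h^{\mathsf T}Xh. \tag{6}$$

Suppose that $s\ge5/\nu$. Then (T1) gives $64\,h^{\mathsf T}Xh\le s^2$. For every $k\le\lceil4/s\rceil\le\nu$, (6) gives $|h[k]-h[1]|^2<s/4$, and hence $h[k]^2>s/4$. Summing over these $k$ contradicts $\|h\|=1$.

So $s<5/\nu$, and (T1) gives $h^{\mathsf T}Xh=O(\nu^{-2E_1})$. By (6), $\|h-h[1]\mathbf 1\|=O(\nu^{1-E_1})$. Therefore

$$s=1/\nu+O(\nu^{-E_1}). \tag{7}$$

Tests (T3) and (T4) now show that $g_l\ne0$ and

$$\|(X-\Lambda(\theta_l)I)g_l\|\le2s^{2E_1}\|g_l\|.$$

Thus $\Lambda(\theta_l)$ is within $O(\nu^{-2E_1})$ of an eigenvalue of $X$. By (T2), (7) and $|\vartheta|\le1+o(1)$, we have $\theta_l=O(\nu^{-1/2})$. The Taylor error is therefore also $O(\nu^{-2E_1})$. Applying (5) to $|\theta_l|$ gives integers $a_l$ with

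$$\theta_l=\pi a_l/\nu+O(\nu^{-E_1}),\qquad 0\le l\le d.$$

For $l=0$, this and (7) give $3+\vartheta=\pi a_0+O(\nu^{1-E_1})$. Since $|\vartheta|\le1+o(1)$, we must have $a_0=1$. Dividing by $3+\vartheta$ now yields

$$\tau_l=a_l/\nu+O(\nu^{-\Delta-1}).$$

The second test in (T2) forces $a_l\ge0$. Finally, $\widetilde P$ is Lipschitz on bounded sets, so

$$\widetilde P(s,\tau)=\nu^{-\Delta}P(\nu,a)+O(\nu^{-\Delta-1}).$$

Test (T5) gives $|P(\nu,a)|\le\frac12+o(1)$. This integer is therefore zero.

*Part 2: a zero with all $a_l\le2\sqrt\nu$ makes all tests at least a positive constant times $\nu^{-E_3}$.*

Put $a_0=1$, and let $\mathcal A$ be the set $\{0,a_0,\dots,a_d\}$. Let $h$ be the normalization of

$$\psi_0+\nu^{-2E_1}\sum_{a\in\mathcal A\setminus\{0\}}\psi_a.$$

Then $\nu s=1+O(\nu^{-2E_1})$ and $h^{\mathsf T}Xh=O(\nu^{-4E_1})$, which settles (T1). Choose

$$3+\vartheta=\frac{\pi}{\nu s},\qquad \tau_l=a_ls,\qquad F_l(x)=2^{-d-2}\prod_{a\in\mathcal A\setminus\{a_l\}}(x-\mu_a).$$

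For large $\nu$, all free variables lie in $[-\frac12,\frac12]$, and both tests in (T2) are at least $s/2$. Also $\theta_l=\pi a_l/\nu$ exactly.

The vector $g_l$ is a multiple of $\psi_{a_l}$ with norm at most one. By the eigenvalue gaps, $\|g_l\|^2$ is at least a constant times $\nu^{-4E_1-4(d+1)}=\nu^{1-E_2}$. This settles (T3).

Taylor's theorem gives $|\mu_{a_l}-\Lambda(\theta_l)|^2=O(\nu^{-E_3-1})$, which settles (T4).

Finally, $P(1/s,a)=P(1/s,a)-P(\nu,a)=O(\nu^{\Delta-2E_1})=o(1)$, which settles (T5). □

***Lemma* VI.2. *(Tests as sums of norms)*** *From a test system one can compute integers $q,m_1$ and rational $2q$-local families $\mathbf T_1,\dots,\mathbf T_{m_1}$ such that, for $N=\nu+2q>4q$,*

$$\max_{\|\mathbf w\|=1}\sum_i\|\mathbf T_i\mathbf w\|\ \begin{cases}\ge1+c\operatorname{val}(\nu)^2&\text{if }\operatorname{val}(\nu)>0,\\ \le1-c\operatorname{val}(\nu)^2&\text{if }\operatorname{val}(\nu)<0.\end{cases}$$

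*The numbers $q$, $m_1$ and $c>0$ depend only on the format.*

*Proof.* Write $f_k=\sum_{|\alpha|\le D}f_{k\alpha}\omega^\alpha$. Let $\xi\in\mathbb R^\kappa$ have one coordinate $\xi_\alpha$ for each multi-index with $|\alpha|\le D$, and further coordinates $\beta,\gamma_0,\dots,\gamma_R,\gamma_*$.

Put $q=4(\kappa+W)$. From $\mathbf w\in\mathbb R^N$, read $\xi$ as the first $\kappa$ samples and $h$ as the middle $\nu$ samples. Our matrices ignore all other samples. Let $\bar w=(\xi,h)$.

*Constraints.* Let $e_v$ be the $v$-th unit multi-index, and let $\phi_v$ be the feature represented by $\omega_v$, if there is one. Consider the following quadratic forms in $\bar w$:

$$\begin{aligned}
&\text{(Q1)}\ \ \|h\|^2-\xi_0^2, &&\text{(Q2)}\ \ \|\xi\|^2-\kappa\xi_0^2,\\
&\text{(Q3)}\ \ \phi_v(h)-\xi_0\xi_{e_v}, &&\text{(Q4)}\ \ \xi_0\xi_{\alpha+e_v}-\xi_\alpha\xi_{e_v}\quad(|\alpha|<D),\\
&\text{(Q5)}\ \ \xi_0\beta-\gamma_0^2, &&\text{(Q6)}\ \ \xi_0\Big(\sum_\alpha f_{k\alpha}\xi_\alpha-\beta\Big)-\gamma_k^2\quad(1\le k\le R).
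\end{aligned}$$

Call (Q1) and the autocorrelation cases of (Q3) *long*, and give them weight $\epsilon_Q=24/25$. Give all other forms weight $\epsilon_Q=1/\kappa$. In every case $|\epsilon_QQ(\bar w)|\le\|\bar w\|^2$.

*Matrices.* We construct local families satisfying

$$\|\mathbf U_Q^\pm\mathbf w\|^2=\|\bar w\|^2\pm\epsilon_QQ(\bar w),\qquad \|\mathbf U_*\mathbf w\|^2=\|\bar w\|^2+\eta\beta^2, \tag{8}$$

where the rational number $\eta\in(0,1]$ is chosen below. Every positive semidefinite rational form in $k$ variables is a sum of $4k$ squares of rational linear forms. This follows by completing squares and applying Lagrange's four-square theorem.

For a long form with lag $a$, where $a=0$ for (Q1), extend $h$ by zero and use

$$\sum_{k=1}^{\nu+a}\big(\tfrac35h[k]\pm\tfrac45h[k-a]\big)^2=\|h\|^2\pm\tfrac{24}{25}\sum_kh[k]h[k+a].$$

Place these linear forms in rows $q,\dots,q+\nu+a-1$. What remains of (8) is a positive semidefinite form in $\xi$. Place its linear forms in the first $q$ rows.

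Every other right-hand side in (8) is a direct sum of three terms: a positive semidefinite form in $(\xi,h[1],\dots,h[W])$, the sum $\sum_{k=W+1}^{\nu-W}h[k]^2$, and a positive semidefinite form in the last $W$ samples of $h$. Use the first $q$ rows for the first term, copy the samples of the second term in place, and use the last $q$ rows for the third.

All these families are $2q$-local. Let $m_1$ be their number, and divide each by $m_1$ to obtain the $\mathbf T_i$.

*Positive value.* Take a maximizing unit vector $h$, with the corresponding point $\omega$. Set

$$\xi_\alpha=\omega^\alpha,\qquad\beta=\operatorname{val}(\nu),\qquad\gamma_0=\sqrt\beta,\qquad\gamma_k=\sqrt{f_k(\omega)-\beta}.$$

These coordinates lie in $[-1,1]$, so we can choose $\gamma_*$ to make $\|\xi\|^2=\kappa$. Set the ignored samples to zero. All the forms $Q$ vanish, and (8) gives

$$\frac{\sum_i\|\mathbf T_i\mathbf w\|}{\|\mathbf w\|}=1+\frac{\sqrt{1+\eta\beta^2/(\kappa+1)}-1}{m_1}\ge1+c\operatorname{val}(\nu)^2.$$

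*Negative value.* Since $\|\bar w\|\le\|\mathbf w\|$, it suffices by homogeneity to treat $\|\bar w\|=1$. Put $\delta=\max_Q|Q(\bar w)|$. We claim that

$$|\beta|\le C_0\delta,\qquad|\operatorname{val}(\nu)|\le C_0\delta, \tag{9}$$

for an integer $C_0\ge8\kappa$ computable from the format. This is immediate if $\delta>1/(8\kappa)$.

Otherwise, (Q1) and (Q2) give $\xi_0^2\ge1/(2\kappa)$ and $\|h\|^2\ge1/(4\kappa)$. Put $\omega_v=\xi_{e_v}/\xi_0$, so that $|\omega_v|\le\sqrt{2\kappa}$. These bounds make all constants below computable from the format.

Induction using (Q4) gives $\xi_\alpha/\xi_0=\omega^\alpha+O(\delta)$. By (Q1) and (Q3), $\phi_v(h/\|h\|)=\omega_v+O(\delta)$. Evaluate the tests at the unit vector $h/\|h\|$ and the free coordinates of $\omega$. By (Q6), each test is at least $\beta/\xi_0-O(\delta)$. By (Q5), $\beta/\xi_0\ge-O(\delta)$. Thus

$$0>\operatorname{val}(\nu)\ge\beta/\xi_0-O(\delta)\ge-O(\delta),$$

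which proves (9).

The constant $C_0$ does not depend on $\eta$, so we may set $\eta=1/(4\kappa^2C_0^2)$. For $|x|\le1$ we have $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$. Hence (8) and (9) give

$$m_1\sum_i\|\mathbf T_i\mathbf w\|\le m_1-\frac{\delta^2}{4\kappa^2}+\frac{\eta\beta^2}2\le m_1-\frac{\delta^2}{8\kappa^2}\le m_1-\frac{\operatorname{val}(\nu)^2}{8\kappa^2C_0^2}.\qquad\square$$

For the last two lemmas, let $\boldsymbol\Pi$ be the orthogonal projection onto the complement of the range of $\mathbf O$. Put $\mathbf H_j=\boldsymbol\Pi\mathbf J_j$ and $\boldsymbol\Gamma=\mathbf H_S^{\mathsf T}\mathbf H_S$. Eliminating $\mathbf x_0$ from the least squares problem shows that $\mathbf T_{ij}$ is block $i$ of $\boldsymbol\Gamma^{-1}\mathbf H_S^{\mathsf T}\mathbf H_j$.

***Lemma* VI.3. *(Realization)*** *Given rational $\ell$-local families $\mathbf T_1,\dots,\mathbf T_{m_0}$, one can compute a rational system with $m=m_0+1$ sources such that $\mathbf T_{im}=\mathbf T_i$ for $S=\{1,\dots,m_0\}$ and all $N>2\ell$. Its dimensions depend only on $(m_0,\ell)$, the matrix $\mathbf A$ is nilpotent, $\mathbf C$ selects coordinates, and part 1 of Theorem III.1 holds. If $\mathbf T_i=\mathbf 0$, then source $i$ shares no sensor with another source.*

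*Proof.* Write $w=u_m$. Fix $i\in S$, and let $\Theta$ be the entry function of $\mathbf T_i$, set to zero on arguments that never occur. Put $\bar\Theta(c,p,p')=(p+1)(p'+1)\Theta(c,p,p')$, with value zero if $p$ or $p'$ equals $-1$. For $0\le p,p'\le\ell$, define

$$G_{p,p'}(c)=\bar\Theta(c,p,p')-\bar\Theta(c,p-1,p')-\bar\Theta(c,p,p'-1)+\bar\Theta(c,p-1,p'-1).$$

This vanishes unless $-p\le c\le p'$.

For each triple $(i,p,p')$, create states $\chi_0,\dots,\chi_{p+p'}$ obeying

$$\chi_a[k+1]=\chi_{a+1}[k]+\mathbb 1\{a=p'\}\,u_i[k]+G_{p,p'}(p'-a)\,w[k],$$

where $\chi_{p+p'+1}=0$. Place a sensor on $\chi_0$. Add one more measured state obeying $\chi[k+1]=w[k]$.

The free response of sensor $(i,p,p')$ is $(\chi_0[0],\dots,\chi_{p+p'}[0],0,0,\dots)$. Hence $\boldsymbol\Pi$ sets exactly its first $p+p'+1$ samples to zero. With $t=k-1-p'$, its remaining noiseless samples are

$$u_i[t]+\sum_{c=-p}^{p'}G_{p,p'}(c)\,w[t+c],\qquad p\le t\le N-1-p'.$$

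Time $t$ occurs here exactly when $p\le p_t$ and $p'\le p'_t$. So $\boldsymbol\Gamma$ is diagonal, with entry $(p_t+1)(p'_t+1)$ at $(i,t)$. The $(t,t+c)$ entry of $\mathbf H_i^{\mathsf T}\mathbf H_m$ telescopes:

$$\sum_{p\le p_t}\ \sum_{p'\le p_t'}G_{p,p'}(c)=(p_t+1)(p_t'+1)\,\Theta(c,p_t,p_t').$$

This proves $\mathbf T_{im}=\mathbf T_i$. If $\mathbf T_i=\mathbf 0$, all the corresponding $G_{p,p'}$ vanish.

To invert the noiseless system, read $w$ from the last sensor. Then read $u_i[t]+G_{0,0}(0)w[t]$ from sensor $(i,0,0)$. Finally, subtract the forced response and read $\mathbf x_0$ from the first samples of each sensor. Each step has norm bounded independently of $N$. □

***Lemma* VI.4. *(Primal-dual witness)*** *Suppose that Assumption II.1 holds, and fix $K\ge1$. For all large $N$ and all $\sigma>0$:*

1) *if $\rho_N\le1-N^{-K}$, then $N$ is good at level $\sigma N^{K+2}$;*
2) *if $\rho_N\ge1+N^{-K}$, and some $i_0\in S$ has $\mathbf H_{i_0}^{\mathsf T}\mathbf H_j=\mathbf 0$ for all $j\ne i_0$, then $N$ is bad.*

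The extra hypothesis in part 2 holds for a zero family in Lemma VI.3, because there $\boldsymbol\Pi$ acts on each sensor separately.

*Proof.* Let $\widetilde{\mathbf u}$ minimize (3) subject to $\mathbf u_{S^c}=\mathbf 0$. It is unique, and

$$\boldsymbol\Gamma(\widetilde{\mathbf u}-\mathbf u_S^*)=\mathbf H_S^{\mathsf T}\mathbf v-\lambda\widetilde{\mathbf z},\qquad\widetilde{\mathbf z}_i\in\partial\|\widetilde{\mathbf u}_i\|.$$

Since $\boldsymbol\Gamma\succeq c_0^2\mathbf I$,

$$\|\widetilde{\mathbf u}-\mathbf u_S^*\|=O(\|\mathbf H_S^{\mathsf T}\mathbf v\|+\lambda). \tag{10}$$

Put $\boldsymbol\zeta_j=\mathbf H_j^{\mathsf T}(\mathbf I-\mathbf H_S\boldsymbol\Gamma^{-1}\mathbf H_S^{\mathsf T})\mathbf v$. By the KKT conditions, $\widetilde{\mathbf u}$ solves the unrestricted problem if and only if

$$\Big\|\lambda\sum_{i\in S}\mathbf T_{ij}^{\mathsf T}\widetilde{\mathbf z}_i+\boldsymbol\zeta_j\Big\|\le\lambda\qquad\text{for all }j\notin S. \tag{11}$$

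All minimizers have the same residual. So if (11) is strict, they all vanish outside $S$ and equal $\widetilde{\mathbf u}$. By Gaussian concentration, with probability at least $1-e^{-N}$,

$$\|\mathbf v\|\le\sigma\big(\sqrt{r(N+1)}+\sqrt{2N}\big). \tag{12}$$

*Part 1.* Take $\lambda=\sigma N^{K+1}$. Under (12), $\|\boldsymbol\zeta_j\|=O(\sigma\sqrt N)<\lambda N^{-K}$, so (11) is strict. By (10), the error is $O(\sigma N^{K+1})$, which is below $\sigma N^{K+2}$. Hence no active block vanishes.

*Part 2.* Choose $j$ and unit vectors $\mathbf z_i$ attaining (4). We may assume that $b\ge\sigma\sqrt N$. Set

$$\mathbf u_{i_0}^*=b\,\mathbf z_{i_0},\qquad\mathbf u_i^*=bN^{K+1}\mathbf z_i\quad(i\in S\setminus\{i_0\}),$$

and fix any $\lambda>0$. By (12), there is a constant $c_3$ such that the event $\mathcal E=\{\|\mathbf H_S^{\mathsf T}\mathbf v\|\le c_3\sigma\sqrt N\}$ has probability at least $1-e^{-N}$. Let $\mathcal F$ be the event that all blocks of $\widetilde{\mathbf u}$ are nonzero. Success requires both $\mathcal F$ and (11).

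Block $i_0$ decouples from the others. On $\mathcal E\cap\mathcal F$ it is nonzero, so $\lambda<\|\mathbf H_{i_0}^{\mathsf T}\mathbf y\|=O(b)$. Then (10) gives $\widetilde{\mathbf z}_i=\mathbf z_i+O(N^{-K-1})$ for $i\ne i_0$. Since $\mathbf T_{i_0j}=\mathbf 0$, on this event

$$\Big\|\sum_i\mathbf T_{ij}^{\mathsf T}\widetilde{\mathbf z}_i\Big\|\ge1+N^{-K}-O(N^{-K-1})>1. \tag{13}$$

The events $\mathcal E$ and $\mathcal F$ and the vector $\widetilde{\mathbf z}$ depend on the noise only through $\mathbf H_S^{\mathsf T}\mathbf v$. The centered Gaussian vector $\boldsymbol\zeta_j$ is independent of $\mathbf H_S^{\mathsf T}\mathbf v$. By (13) and the triangle inequality, $\boldsymbol\zeta_j$ and $-\boldsymbol\zeta_j$ cannot both satisfy (11). Hence the success probability is at most $\frac12+\mathbb P(\mathcal E^c)\le\frac12+e^{-N}$. □
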